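\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Q}{\widehat Q_\alpha}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of the Running Time Bound for\\ Space-Bounded Schedulers in the Nested Dataflow Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Space-bounded (SB) schedulers run nested dataflow (ND) programs on a tree of caches by pinning each task to a cache in which it fits. Dinh, Simhadri and Tang bound the running time of a large enough task $t$, whose parallelizability exceeds the parallelism of the machine, by $v_h\sum_{j<h}\Q(t;M_j/3)\,C_j/p_h$. Here $\Q$ is the effective cache complexity, $M_j$ and $C_j$ are the cache size and miss cost at level $j$, $p_h$ is the number of processors, and $v_h$ is an overhead factor. Their proof uses a second cost metric, a separation lemma, and two lemmas whose proofs are left to earlier work.

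We give a short, self-contained proof. Each task gets a fixed weight, each cache keeps one counter, and Graham's list scheduling argument is applied once per level. Subtask sizes are arbitrary and may skip cache levels. We keep the original allocation function and overhead $v_h$, make the constant in $v_h$ explicit, and supply the admission rule that the original leaves open. As in the original, the scheduler's bookkeeping is not charged.

The printed statement needs two clarifications. The recurrence for $\Q$ must be applied at every scale, and the bound on the machine's parallelism must hold at the root, with the memory sized to the task. We show that the bound fails if either is dropped.
\end{abstract}

\section{Introduction}

A parallel program can be described by a \emph{spawn tree}, whose leaves are pieces of serial code and whose internal nodes say how their two subtrees depend on each other. The nested parallel (NP) model allows a full dependency or none. The \emph{nested dataflow} (ND) model of Dinh, Simhadri and Tang~\cite{DST} also allows partial dependencies. Their main theorem says that a \emph{space-bounded} (SB) scheduler can use the resulting parallelism on a hierarchy of caches. Up to an overhead factor, the running time is the total cost of the program's effective cache misses divided by the number of processors.

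Two things make this harder than the usual work--span bound. First, misses at different cache levels lie on different critical paths. This is handled in~\cite{DST} by a latency added metric and a lemma that separates it into levels. Second, a small subtask of a large task may skip levels, and so occupy part of a cluster that a larger subtask needs. This is handled by a lemma adapted from Blelloch, Fineman, Gibbons and Simhadri~\cite{BFGS}, which bounds a task's running time in terms of the utilization of the clusters it receives. We show that neither device is needed.

\para{Our Contributions:}
\begin{itemize}
\item \textbf{Linearity in place of separation.} Effective cache complexity satisfies two linear inequalities. Its weighted sum over the cache levels satisfies the same two, so we work with this sum throughout.

\item \textbf{Fixed weights in place of utilization.} We give each task a weight that depends only on its size. Whenever a subtask has to wait, its running siblings weigh at least half as much as their parent (Lemma~\ref{lem:pack}). This is the only property of the placement that the load balance argument uses. Graham's argument~\cite{Graham} and a short induction then give the bound (Theorem~\ref{thm:main}).

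\item \textbf{A precise statement.} Read literally, the theorem in~\cite{DST} is false for two reasons (Appendix~\ref{app:ex}). The printed recurrence for effective cache complexity looks at one scale only, and an infinite memory makes the parallelism condition at the root vacuous. We apply the recurrence at every scale and size the memory to the task. Both readings follow remarks in~\cite{DST}, as we explain below.
\end{itemize}

The scheduler in~\cite{DST} leaves its rule for admitting tasks to a cluster to~\cite{BFGS}. We use a rule with one counter per cache. Appendix~\ref{app:mu} shows that the proof also works for a recursive utilization rule of the kind used in~\cite{BFGS}.

\section{Nested Dataflow Programs}

A program is a finite binary spawn tree. Its leaves are \emph{strands} and its subtrees are \emph{tasks}. The serial, parallel and fire constructs at the internal nodes generate dependencies, called \emph{arrows}. We need only one fact about them: every arrow leads from the left subtree of some node into its right subtree.

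Each task $u$ has a \emph{size} $s(u)\ge1$, which bounds the number of locations it accesses. A subtask is never larger than its parent. A task is \emph{$M$-maximal} if its size is at most $M$ and its parent's size exceeds $M$.

Let $u$ be a task that is not a strand, and let $0\le L<s(u)$. The \emph{$L$-pieces} of $u$ are its $L$-maximal subtasks, together with its strands of size greater than $L$. They partition the strands of $u$. A piece $c$ is a \emph{predecessor} of a different piece $c'$ if, once the fire rules are applied, some arrow leads from $c$ to $c'$. Predecessors lie to the left, so this relation has no cycles. A \emph{chain} is a sequence of pieces in which each is a predecessor of the next.

\section{Space-Bounded Schedulers and Their Running Time}

\para{Machine Model.}
A Parallel Memory Hierarchy (PMH)~\cite{ACF} is a tree with processors at level $0$, caches at levels $1,\dots,h-1$, and the memory at level $h$. We call a node a \emph{cluster} and its children its \emph{subclusters}. A level-$i$ cluster has $f_i$ subclusters and $p_i=f_1\cdots f_i$ processors, with $p_0=1$. For $i<h$ it stores $M_i$ words, where $3\le M_0<\dots<M_{h-1}$. Cache lines are one word long. An instruction takes time at most $C_0$, plus $C_l$ for each level $l\ge1$ at which it misses. Thus the level-$0$ term pays for the work. As in~\cite{DST}, unrolling the spawn tree and running the scheduler cost nothing.

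Fix the task $t$ to be run, with $s(t)>M_{h-1}/3$. Put $M_h=3s(t)$, and write $m_i=M_i/3$ for all $i$. The machine has \emph{parallelism} $\beta$ if
\[
f_i\le (M_i/M_{i-1})^\beta\qquad(1\le i\le h).
\]
The theorem in~\cite{DST} presumes that the allocation function gives $t$ the whole machine. For $f_h>1$ this forces $M_h\le 3s(t)$, so our choice of $M_h$ is the least restrictive one.

\para{Terminology.}
The \emph{level} of a size $s$ is the least $i$ with $s\le m_i$. The scheduler handles a tree of \emph{jobs} whose root is $t$, at level $h$. The \emph{children} of a level-$i$ job, $i\ge1$, are its $m_{i-1}$-pieces. If the job is a strand, its only child is the same strand. In either case, a child that is a strand larger than $m_{i-1}$ is \emph{trimmed}: as a job it has size $m_{i-1}$. So a child is at least one level below its parent. Level-$0$ jobs have no children.

Fix $\alpha>0$ and let $\alpha'=\min\{\alpha,1\}$. The allocation function of~\cite{DST} entitles a job $u$ of level $i\ge1$ to
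\[
g(u)=\max\bigl\{1,\lfloor f_i\,(s(u)/m_i)^{\alpha'}\rfloor\bigr\}\le f_i
\]
subclusters. We define the \emph{capacity} $K_i$ of a level-$i$ cluster and the \emph{weight} $\omega(u)$ of a level-$i$ job by
\[
K_i=p_i/2^i,\qquad
\omega(u)=\begin{cases}g(u)K_{i-1}&i\ge1,\\ 1&i=0.\end{cases}
\]
Note that $f_iK_{i-1}=2K_i$. Since $\max\{1,\lfloor y\rfloor\}\ge y/2$, every level-$i$ job satisfies
\begin{equation}\label{eq:low}
\omega(u)\ge K_i\,(s(u)/m_i)^{\alpha'}.
\end{equation}

\para{The SB Scheduler.}
Every running job other than $t$ has a \emph{route}. This is a downward path of clusters that begins at a subcluster allocated to the job's parent. It ends at the job's \emph{anchor}, a cluster of the job's own level. The \emph{load} $\lambda(U)$ of a cluster is the total weight of the running jobs whose routes contain $U$. A level-$i$ cluster is \emph{open} if $\lambda(U)<K_i$. Its \emph{room} is $K_i-\lambda(U)$ if it is open and not allocated, and $0$ otherwise.

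\begin{enumerate}
\item The job $t$ is anchored at the memory and is allocated all $f_h$ subclusters.
\item A child of a running job is \emph{ready} once its predecessors have finished.\footnote{It may be declared ready earlier, as soon as all arrows into it are satisfied. The proof is unchanged.} A ready child starts as soon as there is a route for it on which every cluster is open and only the first is allocated. Until then it is \emph{waiting}. Jobs start one at a time, and all ties are broken arbitrarily.
\item When a job $u$ of level at least $1$ starts, it is allocated the $g(u)$ subclusters of its anchor with the most room, leaving out any that have none. A level-$0$ job runs depth-first on its anchor, which is a processor.
\item A job finishes when all its strands have been executed. It then releases its route and its allocation.
\end{enumerate}

Each job runs entirely within its allocation, which is the anchoring property of~\cite{DST}. A processor runs one level-$0$ job at a time, and a cluster is allocated to one job at a time. Jobs already inside a cluster when it is allocated run to completion, but rule 2 ensures the following.
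\begin{equation}\label{eq:excl}
\text{While $V$ is allocated to $u$, every new route containing $V$ belongs to a child of $u$.}
\end{equation}
A job $u\ne t$ reserves $s(u)$ words at its anchor and keeps there every location it has accessed. A trimmed strand instead uses its words as an ideal cache. Lemma~\ref{lem:loc} shows that these reservations fit.

\para{Metrics.}
For a strand $x$ and $M<s(t)$, define a miss count $q(x;M)$ as follows. If $s(x)\le M$, it is the number of locations that $x$ is the first to access within the $M$-maximal task containing $x$. If $s(x)>M$, it is the number of misses of $x$ on an initially empty ideal cache of $M$ words. At $M=m_0$ we instead count every instruction of $x$. As in~\cite{DST}, ``first'' refers to the execution at hand. Any upper bound on these counts, such as one valid for all executions, may be used in their place.

\begin{definition}[Effective cache complexity, ECC]\label{def:ecc}
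For a strand, $\Q(x;M)=s(x)^\alpha q(x;M)$. For any other task $u$, $\Q(u;M)$ is the least number such that, for every $L<s(u)$ and every chain $\chi$ of $L$-pieces of $u$,
\begin{equation}\label{eq:ecc}
\sum_{L\text{-pieces }c}\Q(c;M)\le\Q(u;M),
\qquad
\sum_{c\in\chi}\frac{\Q(c;M)}{s(c)^\alpha}\le\frac{\Q(u;M)}{s(u)^\alpha}.
\end{equation}
\end{definition}

These are the work dominated and depth dominated terms of~\cite{DST}. We omit the ceilings, which could only enlarge the metric. The printed definition imposes~\eqref{eq:ecc} only for $L=M$, and charges an $M$-maximal task its size. With that definition the theorem is false (Claim~\ref{clm:flat}). However, \cite{DST} also states that its metric agrees on NP programs with that of~\cite{BFGS}, which is recursive through all scales. Definition~\ref{def:ecc} is this recursive reading.

Our proof applies to any metric that obeys the strand rule and~\eqref{eq:ecc}. One example is a metric on NP programs that, as in~\cite{BFGS}, adds the ratios $\Q/s^\alpha$ at serial nodes and takes the larger of the two terms at parallel nodes. It satisfies~\eqref{eq:ecc} by induction over the nodes between $u$ and its pieces.

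\para{Running time analysis.}
The theorem of~\cite{DST}, in the reading above, is the case of the following in which $\alpha$ is the parallelizability $\alpha_{max}$ of $t$.

\begin{theorem}\label{thm:main}
Let $t$ be an ND task with $s(t)>f_hM_{h-1}/3$. Suppose that the PMH, with $M_h=3s(t)$, has parallelism $\beta\le\alpha$, and let $\Q$ be as in Definition~\ref{def:ecc}. Then the scheduler above finishes $t$ in time at most
\[
\frac{\sum_{j=0}^{h-1}\Q(t;M_j/3)\,C_j}{p_h}\cdot v_h,
\qquad
v_h=2\prod_{j=1}^{h-1}\left(\frac1k+\frac{f_j}{(1-k)(M_j/M_{j-1})^{\alpha'}}\right),
\]
for some $k\in\{1/36,\,35/36\}$. If $\beta\le1$, one may take $k=1/6$, and even replace $v_h$ by $2\cdot6^{h-1}$.
\end{theorem}

Like the original, the theorem asserts the bound for some constant $k$, not for every $k$. Suppose that at each level $\Q(t;m_j)$ is within a constant factor of the parallel cache complexity $Q^*(t;m_j)$ of~\cite{DST}, which is what parallelizability is meant to provide. Then the time is $O(v_h\sum_jQ^*(t;m_j)C_j/p_h)$.

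The proof has three lemmas. The first bounds the time of a strand, the second shows that waiting implies a heavy load, and the third is Graham's bound. We write $T(u)$ for the time from the start of a job $u$ to its finish.

\begin{lemma}[Boundedness and locality]\label{lem:loc}
The jobs anchored at a level-$i$ cache always have total size less than $2m_i$. A strand $x$ runs in time at most $\tau(x)=\sum_{l=0}^{h-1}C_l\,q(x;m_l)$.
\end{lemma}

\begin{proof}
The cache was open when the newest of these jobs started, so the others have total weight less than $K_i$. By~\eqref{eq:low} and $\alpha'\le1$, each satisfies $s(u)\le m_i\,\omega(u)/K_i$. So the others have total size less than $m_i$, and the newest adds at most $m_i$.\footnote{The model does not require caches to be inclusive, but inclusion can be accommodated when $f_lM_{l-1}\le M_l$ for all $l<h$. Then $K_j/m_j\ge K_i/m_i$ for $j\le i$, so the same argument bounds the total size of all jobs routed through the cache.}

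Fix $1\le l<h$. Follow the jobs containing $x$ down from $t$ to the first one, $c$, of level at most $l$. If $s(x)\le m_l$, then $c$ is the $m_l$-maximal task containing $x$. Its anchor keeps everything that $c$ has accessed, so only first accesses miss at level $l$. Otherwise $c$ is $x$ trimmed to size $m_l$, and it has an ideal cache of that size at level $l$. In both cases $x$ misses at most $q(x;m_l)$ times at level $l$.
\end{proof}

\begin{lemma}[Packing]\label{lem:pack}
While a child of $u$ is waiting, the running children of $u$ have total weight at least $\omega(u)/2$. For $u=t$ they have total weight at least $\omega(t)$.
\end{lemma}

\begin{proof}
Let $U$ be an open cluster of level $i\ge1$. Its allocated subclusters belong to jobs anchored at $U$, and their total capacity is at most the weight of those jobs. A route containing an unallocated subcluster cannot begin there, so it also contains $U$. These are disjoint contributions to $\lambda(U)$. Hence the subclusters of $U$ have total room at least
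\begin{equation}\label{eq:room}
f_iK_{i-1}-\lambda(U)>K_i .
\end{equation}

Let $u\ne t$ have level $i$. Its anchor was open just before it started. By~\eqref{eq:room} and rule 3, the subclusters it received then had total room at least $(g(u)/f_i)K_i=\omega(u)/2$. Those of $t$ had total room $\omega(t)$.

Also by~\eqref{eq:room}, every open cache has an open, unallocated subcluster. So from any open subcluster allocated to $u$ there is a legal route down to each lower level. A child of $u$ therefore waits only when none of these subclusters is open. Each of them has then gained a load at least equal to its initial room. By~\eqref{eq:excl}, the gain comes from running children of $u$, and each child is routed through only one of them.
\end{proof}

\begin{lemma}[List scheduling]\label{lem:list}
Every job that starts also finishes. For each job $u$ of level at least $1$ there is a chain $\chi$ of its children such that
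\[
\omega(u)T(u)\le 2\sum_{\text{children }c}\omega(c)T(c)+\omega(u)\sum_{c\in\chi}T(c).
\]
For $u=t$ the factor $2$ can be dropped.
\end{lemma}

\begin{proof}
Level-$0$ jobs finish. While a job $u$ of higher level runs, its leftmost unfinished child is ready, so by Lemma~\ref{lem:pack} some child is running. By induction on the level, $u$ finishes.

Let $c_1$ be a child that finishes last. As long as $c_r$ has a predecessor, let $c_{r+1}$ be one that finishes last. These children form $\chi$. At any moment while $u$ runs, consider the unfinished $c_r$ of largest index. All its predecessors have finished, so it is running or waiting. The moments at which it is running have total length at most $\sum_{c\in\chi}T(c)$. At the other moments the running children weigh at least $\omega(u)/2$, or $\omega(t)$ if $u=t$. The integral of their weight over all time is $\sum_c\omega(c)T(c)$, which bounds the total length of these moments as required.
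\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{One cost for all levels.} For a job $u$, put $W(u)=\sum_{l<h}C_l\,\Q(u;m_l)$. For a strand $x$ this equals $s(x)^\alpha\tau(x)$. For a trimmed strand we use the same formula with the trimmed size. The children $c$ of a job $u$, and any chain $\chi$ of them, satisfy
\begin{equation}\label{eq:W}
\sum_cW(c)\le W(u),\qquad
\sum_{c\in\chi}\frac{W(c)}{s(c)^{\alpha'}}\le\frac{W(u)}{s(u)^{\alpha'}}.
\end{equation}
With exponent $\alpha$ this is a nonnegative combination of the inequalities~\eqref{eq:ecc}. Trimming does no harm, since it lowers $W(c)$ and preserves $W(c)/s(c)^\alpha$. The same remark covers the case in which $u$ is a strand. The exponent may be lowered to $\alpha'$ because $s(c)\le s(u)$.

\smallskip
\emph{Weights and sizes.} Let
\[
\varepsilon_i=f_i\,(m_{i-1}/m_i)^{\alpha'},\qquad
e_i=\max\{1,\varepsilon_i\},\qquad
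D_i=K_i/m_i^{\alpha'},\qquad
A_i=\prod_{j=1}^i(2+e_j).
\]
A job $u$ of level $i\ge1$ has $s(u)>m_{i-1}$, so $g(u)\le e_i\,(s(u)/m_{i-1})^{\alpha'}$. Together with~\eqref{eq:low}, this gives
\begin{equation}\label{eq:sand}
D_i\,s(u)^{\alpha'}\le\omega(u)\le e_iD_{i-1}\,s(u)^{\alpha'}.
\end{equation}
The left inequality also holds at level $0$. Since $D_i/D_{i-1}=\varepsilon_i/2\le 2+e_i$, both $A_i$ and $A_i/D_i$ are nondecreasing in $i$.

\smallskip
\emph{The induction.} We claim that every level-$i$ job satisfies
\[
\omega(u)T(u)\le A_iW(u).
\]
At level $0$, Lemma~\ref{lem:loc} and~\eqref{eq:ecc} with $L=0$ give $T(u)\le\sum_{x\in u}\tau(x)\le W(u)$. Now let $i\ge1$, and let $c$ be a child of $u$ of any level below $i$. The induction hypothesis, the left side of~\eqref{eq:sand} and monotonicity give
\[
\omega(c)T(c)\le A_{i-1}W(c),\qquad
T(c)\le\frac{A_{i-1}}{D_{i-1}}\cdot\frac{W(c)}{s(c)^{\alpha'}}.
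\]
Substitute these into Lemma~\ref{lem:list}, then apply~\eqref{eq:W} and the right side of~\eqref{eq:sand}:
\[
\omega(u)T(u)\le 2A_{i-1}W(u)+\omega(u)\,\frac{A_{i-1}}{D_{i-1}}\cdot\frac{W(u)}{s(u)^{\alpha'}}
\le(2+e_i)A_{i-1}W(u).
\]
This proves the claim. For $u=t$ the factor $2+e_h$ improves to $1+e_h$. Since $\omega(t)=p_h/2^{h-1}$,
\begin{equation}\label{eq:final}
T(t)\le\frac{W(t)}{p_h}\,(1+e_h)\prod_{j=1}^{h-1}(4+2e_j).
\end{equation}

\smallskip
\emph{The constants.} We have $e_h=1$. This follows from $s(t)>f_hm_{h-1}$ if $\alpha\ge1$, and from $\beta\le\alpha$ if $\alpha<1$. If $\beta\le1$, then $\beta\le\alpha'$ and every $e_j$ is $1$. The overhead in~\eqref{eq:final} is then $2\cdot6^{h-1}$, which is at most $v_h$ for $k=1/6$. In general, for $k=1/36$, the Cauchy--Schwarz inequality gives
\[
\Bigl(\frac1k+\frac{\varepsilon_j}{1-k}\Bigr)\Bigl(\frac1{1-k}+\frac{\varepsilon_j}{k}\Bigr)
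\ge\frac{(1+\varepsilon_j)^2}{k(1-k)}\ge(4+2e_j)^2 .
\]
Multiplying over $j$ shows that $v_h\ge2\prod_{j<h}(4+2e_j)$ for $k=1/36$ or for $k=35/36$.
\end{proof}

\section{Related Work and Comparison}

\para{Space-Bounded Schedulers.}
SB schedulers were introduced for regular programs by Chowdhury, Ramachandran, Silvestri and Blakeley~\cite{CRSB}. The work closest to ours is that of Blelloch et al.~\cite{BFGS}, who treated irregular NP programs; see also~\cite{Thesis}. Effective cache complexity, the allocation function, the form of $v_h$ and the idea of a Brent-style induction over levels are theirs. So are the ideas of holding back a fraction of each cluster and of allocating the least used subclusters. Our load is an additive version of their utilization. Our account of~\cite{BFGS} rests on memory and on the summary in~\cite{DST}, and no proof here depends on it.

\para{The Earlier Proof.}
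The only proof of the ND theorem that we know is the one in~\cite{DST}. It defines a latency added effective work and one further cost per level, and relates them by the separation lemma. Another lemma relates these costs to the ECC. All of this is replaced here by~\eqref{eq:W}. A final lemma there bounds the running time of a task in terms of the unused fraction of its subclusters. The proofs of the last two lemmas are left to~\cite{BFGS}. In our induction the state of the machine never appears. Skipped levels and partly occupied clusters are dealt with in Lemma~\ref{lem:pack}, after which a job is described by its weight alone. Lemma~\ref{lem:loc} is the usual locality argument of~\cite{BFGS,DST}, included for completeness.

\para{List Scheduling and Work Stealing.}
Lemma~\ref{lem:list} is Graham's argument~\cite{Graham}, in the form used for jobs that occupy several processors~\cite{FKST,LTW}. Gu, Napier and Sun~\cite{GNS} simplified the analysis of randomized work stealing. Cole and Ramachandran~\cite{CR} bound cache misses under general schedulers. These two papers concern private caches and do not give the bound proved here.

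\begin{thebibliography}{99}\small
\bibitem{ACF} B.~Alpern, L.~Carter, and J.~Ferrante. Modeling parallel computers as memory hierarchies. In \emph{Programming Models for Massively Parallel Computers}, 1993.
\bibitem{BFGS} G.~E. Blelloch, J.~T. Fineman, P.~B. Gibbons, and H.~V. Simhadri. Scheduling irregular parallel computations on hierarchical caches. In \emph{SPAA}, pages 355--366, 2011.
\bibitem{CRSB} R.~A. Chowdhury, V.~Ramachandran, F.~Silvestri, and B.~Blakeley. Oblivious algorithms for multicores and networks of processors. \emph{J. Parallel Distrib. Comput.}, 73(7), 2013.
\bibitem{CR} R.~Cole and V.~Ramachandran. Bounding cache miss costs of multithreaded computations under general schedulers. arXiv:1705.08350, 2017.
\bibitem{DST} D.~Dinh, H.~V. Simhadri, and Y.~Tang. Extending the nested parallel model to the nested dataflow model with provably efficient schedulers. arXiv:1602.04552, 2016.
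\bibitem{FKST} A.~Feldmann, M.-Y. Kao, J.~Sgall, and S.-H. Teng. Optimal on-line scheduling of parallel jobs with dependencies. \emph{J. Comb. Optim.}, 1(4), 1998.
\bibitem{Graham} R.~L. Graham. Bounds for certain multiprocessing anomalies. \emph{Bell System Tech. J.}, 45(9), 1966.
\bibitem{GNS} Y.~Gu, Z.~Napier, and Y.~Sun. Analysis of work-stealing and parallel cache complexity. arXiv:2111.04994, 2021.
\bibitem{LTW} R.~Lep\`ere, D.~Trystram, and G.~J. Woeginger. Approximation algorithms for scheduling malleable tasks under precedence constraints. \emph{Int. J. Found. Comput. Sci.}, 13(4), 2002.
\bibitem{Thesis} H.~V. Simhadri. \emph{Program-Centric Cost Models for Locality and Parallelism}. PhD thesis, Carnegie Mellon University, 2013.
\end{thebibliography}

\appendix

\section{Counterexamples to the Literal Statement}\label{app:ex}

The ECC as printed in~\cite{DST} is, taking the largest solution of its defining equation,
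\[
s(t)^\alpha\max\Bigl\{\max_\chi\sum_{c\in\chi}\bigl\lceil s(c)^{1-\alpha}\bigr\rceil,\ \Bigl\lceil\sum_c s(c)/s(t)^\alpha\Bigr\rceil\Bigr\},
\]
where $c$ ranges over the $M$-maximal subtasks of $t$ and $\chi$ over their chains. The parallelizability $\alpha_{max}$ is the supremum of the $\alpha$ for which the ECC is $O(Q^*(t;M))$ for all $M$ above a constant. Here $Q^*$ is $\sum_cs(c)$ plus a constant for each node above these subtasks. In both examples every strand is a single read, and every $C_j$ is $1$.

\begin{claim}\label{clm:flat}
With the printed ECC, the bound fails for every constant $k$ and every scheduler with the anchoring property.
\end{claim}

\begin{proof}
Let $n\ge2$, $h=2$, $M_0=3$, $M_1=6$, $f_1=1$ and $f_2=n$. Let $t=a\parallel b$, where $a$ and $b$ are parallel loops of $n^3$ strands each. The strands of $a$ read two locations alternately, and those of $b$ read $n^3$ other locations. Then $s(t)=n^3+2>f_2M_1/3$, and the machine has parallelism $1/2$.

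There are no arrows, so every chain is a single task. For $\alpha\le1$ the printed ECC is therefore at most $2Q^*=O(n^3)$. For $\alpha>1$ it is at least $n^{3\alpha}$. Thus $\alpha_{max}=1$, and the claimed bound is $O(n^2)$. But $a$ is anchored at a level-$1$ cache, which has one processor, so it takes time $n^3$.
\end{proof}

\begin{claim}\label{clm:root}
If $M_h=\infty$ is allowed in the condition on the machine's parallelism, the bound fails at $\alpha=1/2$, for both versions of the ECC and every scheduler.
\end{claim}

\begin{proof}
Let $h=1$, $M_0=3$ and $f_1=n^2-1$. With $M_1=\infty$, every $\beta>0$ qualifies. Let $t$ be the parallel composition of $n$ serial sequences of $n$ strands, all reading different locations. Then $s(t)=n^2>f_1M_0/3$, and $t$ takes time at least $n$.

At $\alpha=1/2$ and $M=m_0=1$ the printed ECC is $n^2$. For Definition~\ref{def:ecc}, assign $j^{3/2}$ to a serial segment of $j$ strands, and $rn^{3/2}$ to a group of $r$ whole sequences. These values satisfy~\eqref{eq:ecc}, so $\Q(t;m_0)\le n^{5/2}$. In both cases the claimed bound is at most $2n^{5/2}/(n^2-1)$, which is less than $n$ for $n\ge5$.
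\end{proof}

\section{Admission by Recursive Utilization}\label{app:mu}

The following load is the utilization of~\cite{BFGS} as we recall it, with half of each cluster held back, multiplied by the capacity. The load of a processor is as before. For a level-$i$ cache it is
\[
\lambda(U)=\min\Bigl\{K_i,\ \sum_{\text{subclusters }V}\lambda'(V)\Bigr\},
\]
where $\lambda'(V)=K_{i-1}$ if $V$ is allocated and $\lambda'(V)=\lambda(V)$ otherwise.

\begin{claim}
Theorem~\ref{thm:main} also holds when the scheduler uses this load, on caches that need not be inclusive.
\end{claim}

\begin{proof}
The definition of the load was used in three places. The first is~\eqref{eq:room}, which is now immediate.

The second is the bound on the load gained by a cluster $V$ while it is allocated to $u$. Consider a job that starts at or below $V$ during this time and is not a child of $u$. By~\eqref{eq:excl}, its route begins at an allocated cluster strictly below $V$, so the job has no effect on $\lambda(V)$. Removing finished jobs cannot raise $\lambda(V)$. Adding a child $c$ raises the load of its anchor by at most $\omega(c)$, and the increase does not grow on the way up to $V$. So the gain is again at most the weight of the running children routed through $V$.

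The third is the fact, in Lemma~\ref{lem:loc}, that the jobs anchored at an open level-$i$ cache weigh less than $K_i$. A job $c$ that receives fewer than $g(c)$ subclusters receives all those with room. By~\eqref{eq:room} there are more than $f_i/2$ of them, so its anchor is not open while it runs. Hence each job $c$ anchored at an open cache $U$ holds $g(c)$ subclusters, and these jobs weigh at most $\lambda(U)<K_i$.
\end{proof}

\end{document}
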